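\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathtt{tr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Xf}{\mathcal{X}^\mu_f}

\title{Covariance Steering Stochastic MPC: A Correction and a Short Proof\\ of Recursive Feasibility and Bounded Predicted Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Okamoto and Tsiotras on covariance steering stochastic model predictive control (CS-SMPC) asserts recursive feasibility and a bound on the average predicted stage cost for a convex program with block-diagonal gains. We show by scalar examples that both assertions are false for that program. We then prove both, under the original terminal conditions and with the original constant, for any space of causal gains that contains one explicit matrix computed from the previous solution. This covers unrestricted causal affine feedback, as well as the original program with one extra scalar variable. The proof works directly on the convex program: it shifts the previous solution and takes one conditional expectation. As in the original argument, the cost bound concerns the trajectory generated by the predicted moments. For re-initialization from measurements we prove a separate bound, with another constant, when the constraint sets are bounded, the system is controllable, and noise enters every control channel.
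\end{abstract}

\section{Introduction}

Model predictive control (MPC) solves a new optimization problem at every time step, so its analysis starts by showing that these problems remain feasible. The classical argument appends a terminal controller to the previous solution and deletes the first stage~\cite{mayne}. Comparing costs then gives stability or, under persistent noise, a bound on the average stage cost~\cite{cannon}.

Gaussian noise can carry the measured state out of the feasible region. Farina et al.~\cite{farina} therefore allow the optimization to restart from the predicted mean and covariance, and they constrain both moments at the end of the horizon. They optimize over state-feedback gains, in which the problem is not convex. Fixing the gain in advance avoids this difficulty~\cite{hewing,schiessl}, and so does feeding back the disturbances instead of the state~\cite{goulart}.

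The CS-SMPC scheme of Okamoto and Tsiotras~\cite{ot} feeds back a filtered disturbance through a block-diagonal gain. Their main result, \cite[Theorem~3]{ot}, claims recursive feasibility and a bounded average stage cost. Its proof must express the shifted solution in the block-diagonal form, and does so by choosing a gain that depends on the noise realization. Such a gain is not an admissible value of the decision variable. We will see that the statement itself fails.

The closest later results are the following. Knaup and Tsiotras~\cite[Theorems~2, 4 and~9]{knaup} prove recursive feasibility by shifting state-feedback policies, and embed these policies in a convex program with block lower-triangular gains by a nonlinear change of variables. Kumagai and Oguri~\cite[Theorem~1]{kumagai} provide the way back: using three lemmas and a backward induction, they show that an optimal history-dependent affine policy agrees almost surely with a state feedback. They also observe that a block-diagonal restriction can exclude that state feedback. For unrestricted gains, the shortest earlier route to the theorem that we know combines these two works with the usual cost comparison.

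This paper makes three contributions. First, we replace both conversions between policy classes by a single conditional expectation. The resulting lemma gives feasibility and the cost inequality together, with no stacked system matrices, change of variables, or induction over the horizon. Second, since the lemma applies to every feasible solution and not only to an unrestricted optimum, it shows that one extra scalar variable repairs the program of~\cite{ot}. Third, we give counterexamples to both parts of the printed theorem, so some change to the program or the hypotheses is unavoidable.

The shift and the telescoping sum are classical~\cite{mayne,cannon,farina}. Regressing the input on the state appears in~\cite{liu,kumagai}, and keeping the shifted solution inside a reduced decision space is known from move-blocking MPC~\cite{son,makarow}. None of these results is needed as an input to our proofs.

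Section~\ref{sec:problem} states the problem, and Section~\ref{sec:cs} records two elementary properties of it. Section~\ref{sec:design} proves the corrected theorem and then treats re-initialization from measurements. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusions} concludes.

\section*{Notation}

For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. We write $\tr(M)$, $M^+$ and $\mathcal{R}(M)$ for the trace, pseudoinverse and range of $M$, and $\Phi$ for the standard normal distribution function. Gaussian vectors may have singular covariance.

\section{Problem Statement}\label{sec:problem}

\subsection{Problem Formulation}

The system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+Dw_t,
\end{equation}
where $x_t\in\mathbb{R}^{n_x}$, $u_t\in\mathbb{R}^{n_u}$, and the $w_t\sim\mathcal{N}(0,I)$ are independent of each other and of $x_0$. The state and input sets
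\[
\mathcal{X}=\bigcap_i\{x:\alpha_{x,i}^\top x\le\beta_{x,i}\},\qquad
\mathcal{U}=\bigcap_j\{u:\alpha_{u,j}^\top u\le\beta_{u,j}\}
\]
are polyhedra, possibly unbounded. A random pair $(x,u)$ is \emph{admissible} if
\begin{equation}\label{eq:chance}
\Pr(\alpha_{x,i}^\top x\le\beta_{x,i})\ge1-p_{x,i},\qquad
\Pr(\alpha_{u,j}^\top u\le\beta_{u,j})\ge1-p_{u,j}
\end{equation}
for all $i$ and $j$, where $p_{x,i},p_{u,j}\in[0,1/2)$. The stage cost and terminal cost are
\[
\ell(x,u)=\E[x^\top Qx+u^\top Ru],\qquad J_f(x)=\E[x]^\top P_{\rm mean}\E[x],
\]
with $Q\succeq0$, $R\succ0$ and $P_{\rm mean}\succeq0$.

\subsection{SMPC Formulation}

Fix a horizon $N\ge1$. Because the system is time-invariant, we number the stages of each prediction from zero. A \emph{plan from} $(\mu,\Sigma)$ is a trajectory of~\eqref{eq:sys} with $x_0\sim\mathcal{N}(\mu,\Sigma)$ and, for $0\le t<N$,
\begin{equation}\label{eq:policy}
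u_t=v_t+\sum_{s=0}^{t}K_{t,s}y_s,\qquad y_0=x_0-\mu,\qquad y_{t+1}=Ay_t+Dw_t .
\end{equation}
Here $V=(v_t)$ and the block lower-triangular \emph{gain} $K=(K_{t,s})$ are deterministic. Since $Dw_t=y_{t+1}-Ay_t$, the form~\eqref{eq:policy} says exactly that
\begin{equation}\label{eq:causal}
u_t\text{ is an affine function of }(x_0,Dw_0,\ldots,Dw_{t-1}).
\end{equation}
Given a linear space $\K$ of gains, a closed set $\Xf$ and a matrix $\Sigma_f$, the controller solves
\begin{subequations}\label{prob}
\begin{align}
\min_{V,\;K\in\K}\quad&J=\sum_{t=0}^{N-1}\ell(x_t,u_t)+J_f(x_N)\label{eq:cost}\\
\text{subject to}\quad&(x_t,u_t)\text{ is admissible for }0\le t<N,\label{eq:stage}\\
&\E[x_N]\in\Xf,\qquad\Cov(x_N)\preceq\Sigma_f.\label{eq:terminal}
\end{align}
\end{subequations}
A plan is \emph{feasible} if it satisfies \eqref{eq:stage} and~\eqref{eq:terminal}. With the space $\K_{\rm diag}$ of block-diagonal gains, \eqref{prob} is Problem~(38) of~\cite{ot}. With the space $\K_{\rm all}$ of all block lower-triangular gains, it is their underlying Problem~(35), taken over all causal affine policies.

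\section{Optimal Covariance Steering}\label{sec:cs}

For a Gaussian vector $\xi$, the constraint $\Pr(\alpha^\top\xi\le\beta)\ge1-p$ reads
\begin{equation}\label{eq:gauss}
\alpha^\top\E[\xi]+\Phi^{-1}(1-p)\sqrt{\alpha^\top\Cov(\xi)\alpha}\le\beta,
\end{equation}
where $\Phi^{-1}(1-p)>0$, and $\infty\cdot0=0$ if $p=0$. Also $\E[\xi^\top M\xi]=\E[\xi]^\top M\E[\xi]+\tr(M\Cov(\xi))$. These formulas give the first property.
\begin{itemize}
\item[(M)] Replacing Gaussian states and inputs by Gaussian vectors with the same means and no larger covariances preserves \eqref{eq:stage} and~\eqref{eq:terminal}, and does not increase $J$.
\end{itemize}

The second property is that Problem~\eqref{prob} has a minimizer whenever it is feasible. Indeed, the input sequences~\eqref{eq:policy} form a finite-dimensional subspace of $L^2$. On this subspace the constraints are closed, and $J$ is continuous and, since $R\succ0$, coercive. We break ties by a fixed measurable rule. Closedness of $\Xf$ is used only for this existence statement, which \cite{ot} takes for granted.

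The means are affine in $V$ and the deviations from the means are affine in $K$. Hence~\eqref{prob} is a convex program for every $\K$ when $\Xf$ is convex.

\section{CS-SMPC Controller Design}\label{sec:design}

\subsection{Initialization}

At time $k$ the controller solves~\eqref{prob} from a pair $(\mu_k,\Sigma_k)$ with a gain space $\K_k$. It applies the first input of the optimal plan, evaluated at the actual state $x_k$. Let $J_k^*$ be the optimal cost, and let $\mu^*_{k+1|k}$ and $\Sigma^*_{k+1|k}$ be the mean and covariance of the next state in that plan. The two possible initializations are
\begin{align}
(\mu_k,\Sigma_k)&=(x_k,0)&&\text{(measured)},\label{eq:meas}\\
(\mu_k,\Sigma_k)&=(\mu^*_{k|k-1},\Sigma^*_{k|k-1})&&\text{(predicted)}.\label{eq:pred}
\end{align}
The algorithm of~\cite{ot} starts with~\eqref{eq:meas} and falls back on~\eqref{eq:pred} whenever \eqref{eq:meas} is infeasible. Its cost bound concerns the trajectory predicted from time $k$, which is obtained by using~\eqref{eq:pred} at all later times. We write $\E_k$ for expectation along this trajectory, with $x_k\sim\mathcal{N}(\mu_k,\Sigma_k)$.

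\subsection{Terminal Cost and Terminal Constraints}

We take the terminal conditions from~\cite[Theorem~3]{ot}.

\begin{Assumption}\label{ass}
There is a matrix $\tilde K$ such that, with $A_f=A+B\tilde K$ and $Q_f=Q+\tilde K^\top R\tilde K$,
\begin{itemize}
\item[(i)] $\Sigma_f=A_f\Sigma_fA_f^\top+DD^\top$;
\item[(ii)] $A_f\Xf\subseteq\Xf$, and $(x,\tilde Kx)$ is admissible whenever $x\sim\mathcal{N}(\mu,\Sigma_f)$ with $\mu\in\Xf$;
\item[(iii)] $A_f^\top P_{\rm mean}A_f-P_{\rm mean}+Q_f=0$.
\end{itemize}
\end{Assumption}

Condition~(i) says that $\tilde K$ assigns the covariance $\Sigma_f$; no formula for $\tilde K$ is needed. As in~\cite{ot}, put $\ell_{\max}=\tr(Q_f\Sigma_f)$.

\begin{Lemma}\label{lem}
Let Assumption~\ref{ass} hold. Given a feasible plan $(x_t,u_t)$ with cost $J$, put $\mu_1=\E[x_1]$ and $\Sigma_1=\Cov(x_1)$. Then there is a feasible plan from $(\mu_1,\Sigma_1)$ with cost at most $J-\ell(x_0,u_0)+\ell_{\max}$.
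\end{Lemma}

\begin{proof}
\emph{Shift.} Append $u_N=\tilde Kx_N$ and $x_{N+1}=A_fx_N+Dw_N$. By \eqref{eq:terminal}, (ii) and (M), the pair $(x_N,u_N)$ is admissible. By (i) and (ii), $x_{N+1}$ satisfies the terminal constraints. By (iii),
\[
\ell(x_N,u_N)+J_f(x_{N+1})-J_f(x_N)=\tr(Q_f\Cov(x_N))\le\ell_{\max}.
\]
So the sequence $(x_1,u_1,\ldots,x_N,u_N,x_{N+1})$ meets the constraints and the cost bound. It may fail to be a plan only because its inputs depend on $(x_0,w_0)$.

\emph{Condition.} Let $\hat x_t$ and $\hat u_t$ be the conditional expectations of $x_t$ and $u_t$ given $(x_1,Dw_1,\ldots,Dw_N)$. Then $\hat x_1=x_1$ and, by linearity, $\hat x_{t+1}=A\hat x_t+B\hat u_t+Dw_t$ for $1\le t\le N$. Write $u_t=a_t+\sum_{s=1}^{t-1}M_{t,s}Dw_s$ with $a_t$ affine in $(x_0,w_0)$. The pair $(a_t,x_1)$ is Gaussian and independent of $(w_1,\ldots,w_N)$, so
\begin{equation}\label{eq:succ}
\hat u_t=\E[u_t]+\Cov(u_t,x_1)\Sigma_1^+(x_1-\mu_1)+\sum_{s=1}^{t-1}M_{t,s}Dw_s .
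\end{equation}
By~\eqref{eq:causal}, $(\hat x_t,\hat u_t)$ is a plan from $(\mu_1,\Sigma_1)$ once its stages are renumbered. Conditional expectation preserves means and does not increase covariances, so (M) completes the proof.
\end{proof}

We call~\eqref{eq:succ} the \emph{successor} of the given plan. Let $\hat K_k$ be the gain of the successor of the plan chosen at time $k-1$, and put $\hat K_0=0$. The only change we make to~\cite{ot} is to require
\begin{equation}\label{eq:repair}
\hat K_k\in\K_k\quad\text{for all }k.
\end{equation}
This holds for $\K_k=\K_{\rm all}$. It also holds for
\begin{equation}\label{eq:theta}
\K_k=\{K+\theta\hat K_k:\ K\in\K_{\rm diag},\ \theta\in\mathbb{R}\},
\end{equation}
which adds one scalar variable to the program of~\cite{ot} and coincides with that program at $k=0$.

\begin{Theorem}\label{thm}
Let Assumption~\ref{ass} and~\eqref{eq:repair} hold, and suppose that Problem~\eqref{prob} is feasible at time $k$.
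\begin{itemize}
\item[a)] If at later times \eqref{eq:meas} is used only when it is feasible, and \eqref{eq:pred} is used otherwise, then Problem~\eqref{prob} is feasible at all later times, for every noise realization.
\item[b)] Along the trajectory predicted from time $k$, for every $n\ge1$,
\begin{equation}\label{eq:avg}
\frac1n\sum_{t=k}^{k+n-1}\E_k\big[x_t^\top Qx_t+u_t^\top Ru_t\big]\le\ell_{\max}+\frac{J_k^*}{n}.
\end{equation}
In particular, the upper limit of the average stage cost is at most $\ell_{\max}$.
\end{itemize}
\end{Theorem}

\begin{proof}
Suppose that the problem is feasible at time $t$, and let $\ell_t$ be the first stage cost of the optimal plan. By Lemma~\ref{lem} and~\eqref{eq:repair}, the problem at time $t+1$ with initialization~\eqref{eq:pred} is feasible, and
\begin{equation}\label{eq:descent}
J^*_{t+1}\le J^*_t-\ell_t+\ell_{\max}.
\end{equation}
Part a) follows by induction. Along the predicted trajectory the plans are deterministic and $x_t\sim\mathcal{N}(\mu_t,\Sigma_t)$, so $\ell_t$ is the summand in~\eqref{eq:avg}. Summing~\eqref{eq:descent} and using $J^*_{k+n}\ge0$ gives b).
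\end{proof}

\begin{Remark}
The statement in~\cite{ot} writes a limit in b), but does not establish that it exists; we read it as an upper limit. The further assumptions made there, namely controllability, $N\ge n_x$ and $\mathcal{R}(B)\subseteq\mathcal{R}(D)$, are not needed for Theorem~\ref{thm}.
\end{Remark}

\begin{Remark}
Inequality~\eqref{eq:descent} persists if \eqref{eq:meas} is accepted only when it does not raise the optimal cost. If \eqref{eq:meas} is accepted whenever it is feasible, the constant $\ell_{\max}$ can fail. Take $A=B=D=Q=R=N=1$, no chance constraints, $\Xf=\{0\}$, $\tilde K=-1/2$ and $\Sigma_f=4/3$. The controller is then $u_k=-x_k$, with average cost $2$, whereas $\ell_{\max}=5/3$.
\end{Remark}

\subsection{Re-initialization from Measurements}

The proof of Theorem~\ref{thm} is complete. We add a bound for the actual closed loop under arbitrary switching between \eqref{eq:meas} and~\eqref{eq:pred}, a case that the cost argument in~\cite{ot} does not address. For a fixed feedback gain, a bound of this kind appears in~\cite{hewing}.

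\begin{Proposition}\label{prop:reset}
Suppose that $\mathcal{X}$ and $\mathcal{U}$ are bounded, $(A,B)$ is controllable, and $\mathcal{R}(B)\subseteq\mathcal{R}(D)$. If the controller starts from~\eqref{eq:meas} and uses a feasible plan at every time, with either initialization, then $\sup_k\E[x_k^\top Qx_k+u_k^\top Ru_k]<\infty$.
\end{Proposition}

\begin{proof}
Write the applied input as $u_k=v_k+K_ke_k$ with $e_k=x_k-\mu_k$, and put $F_k=A+BK_k$. The normals of a bounded nonempty polyhedron span the space. Hence~\eqref{eq:gauss} at stage zero gives $\mu_k\in\mathcal{X}$, $v_k\in\mathcal{U}$, $\Sigma_k\preceq cI$ and $K_k\Sigma_kK_k^\top\preceq cI$, for a deterministic constant $c>0$.

Fix $k$ and a noise realization, and let $\tau\le k$ be the last time at which \eqref{eq:meas} was used. For $\tau\le s\le t\le k$ put $\Psi_{t,s}=F_{t-1}\cdots F_s$ and $G_{t,s}=\Sigma_t-\Psi_{t,s}\Sigma_s\Psi_{t,s}^\top$. Then $G_{s,s}=0$ and $G_{t+1,s}=F_tG_{t,s}F_t^\top+DD^\top$ for $t<k$, so $0\preceq G_{t,s}\preceq\Sigma_t$. Choose $b>0$ with $BB^\top\preceq bDD^\top$, and put $\gamma=2bc+2$. Since $A=F_t-BK_t$,
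\[
AG_{t,s}A^\top+DD^\top\preceq2F_tG_{t,s}F_t^\top+(2bc+1)DD^\top\preceq\gamma\,G_{t+1,s}.
\]
The pair $(A,D)$ is controllable. Therefore, whenever $s+n_x\le k$,
\[
G_{s+n_x,s}\succeq\gamma^{-n_x}\sum_{j<n_x}A^jDD^\top(A^j)^\top\succeq\varepsilon I
\]
for a deterministic $\varepsilon\in(0,c)$. Thus $\Psi_{s+n_x,s}\Sigma_s\Psi_{s+n_x,s}^\top\preceq\rho\,\Sigma_{s+n_x}$ with $\rho=1-\varepsilon/c$. We iterate this inequality, using $G_{t,s}\succeq0$ for the leftover steps and $DD^\top\preceq\Sigma_s$ for $s>\tau$, to obtain
\[
\Psi_{k,s}DD^\top\Psi_{k,s}^\top\preceq\rho^{\lfloor(k-s)/n_x\rfloor}\Sigma_k,\qquad\tau<s\le k.
\]
As $e_k=\sum_{s=\tau+1}^k\Psi_{k,s}Dw_{s-1}$, both $\|e_k\|$ and $\|K_ke_k\|$ are at most
\[
\sqrt c\,\sum_{s=1}^k\rho^{\lfloor(k-s)/n_x\rfloor/2}\,\|w_{s-1}\|.
\]
This expression does not involve $\tau$. By Minkowski's inequality, its $L^2$ norm is bounded uniformly in $k$.
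\end{proof}

\section{Illustrative Examples}\label{sec:examples}

We now show that neither part of Theorem~\ref{thm} holds for $\K_k=\K_{\rm diag}$, which is the case asserted in~\cite[Theorem~3]{ot}. Take
\begin{equation}\label{eq:data}
A=2,\quad B=D=Q=R=1,\quad N=2,\quad\tilde K=-2,\quad\Sigma_f=1,\quad P_{\rm mean}=5,\quad\Xf=\{0\},
\end{equation}
with initial state $0$. Let every violation probability be $p=\Phi(-1)\approx0.16$, so that $\Phi^{-1}(1-p)=1$. In both cases below, Assumption~\ref{ass} and all the other assumptions of~\cite{ot} hold. The second case uses a single half-space constraint, as does the first numerical example in~\cite{ot}.

\begin{Proposition}\label{prop:counter}
Consider the data~\eqref{eq:data} with $\K_k=\K_{\rm diag}$.
\begin{itemize}
\item[a)] Let $\mathcal{X}=[-2,2]$ and $\mathcal{U}=[-3,3]$. The problem is feasible at time $0$. At time $1$, initialization~\eqref{eq:pred} is infeasible, and with positive probability so is~\eqref{eq:meas}.
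\item[b)] Let $\mathcal{X}=(-\infty,2]$ and $\mathcal{U}=\mathbb{R}$. The problem remains feasible at all times, but the average stage cost tends to infinity. This happens both along the predicted trajectory and when \eqref{eq:meas} is used whenever it is feasible.
\end{itemize}
\end{Proposition}

\begin{proof}
A plan from $(\mu,\Sigma)$ with diagonal gains $K_0,K_1$ has
\begin{align*}
x_1-\E[x_1]&=(2+K_0)y_0+w_0,\\
x_2-\E[x_2]&=2(2+K_0+K_1)y_0+(2+K_1)w_0+w_1.
\end{align*}
The constraint $\Cov(x_2)\le1$ therefore holds exactly when $K_1=-2$ and $K_0\Sigma=0$. Thus the first input has no feedback, and
\begin{equation}\label{eq:growth}
\Cov(x_1)=4\Sigma+1.
\end{equation}

a) From $(0,0)$, the plan with $V=0$ and $K_1=-2$ is feasible and optimal, and it predicts $(\mu_1,\Sigma_1)=(0,1)$. By~\eqref{eq:growth}, a plan from this pair that meets the terminal constraint has variance $5$ at its next stage. The two state constraints would then require $\sqrt5\le2$. The measured state at time $1$ is $w_0$, and \eqref{eq:meas} violates the stage-zero constraint when $|w_0|>2$.

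b) Let $m$ be the planned mean of the next state. The terminal constraint forces $v_1=-2m$, so the part of the cost due to the means is $\mu^2+(m-2\mu)^2+5m^2$. The problem is feasible exactly when $\mu+\sqrt\Sigma\le2$, and its solution is
\[
m=\min\{\mu/3,\ 2-\sqrt{4\Sigma+1}\}.
\]
In particular, \eqref{eq:pred} is always feasible. Along the predicted trajectory $\Sigma_k=(4^k-1)/3$, so the average cost diverges. Induction also gives $\mu_k\ge-\sqrt{\Sigma_k}>-2^k$, and
\[
x_k-\mu_k=2^{k-1}\sum_{s=0}^{k-1}2^{-s}w_s .
\]
Consider the event that $w_0>5$ and $\sum_{s\ge1}2^{-s}|w_s|<1$. The last sum is independent of $w_0$ and has mean $\sqrt{2/\pi}<1$, so this event has probability $q>0$. On it, $x_k>2^k\ge2$ for every $k\ge1$. Hence \eqref{eq:meas} is never feasible again, and the two initialization rules produce the same trajectory. Under either rule, $\E[x_k^2]\ge q\,4^k$ for $k\ge1$.
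\end{proof}

In case a), the successor of the initial plan has inputs $-2y_0$ and $4y_0-2y_1$ in terms of the restarted filter. The off-diagonal coefficient $4$ is what $\K_{\rm diag}$ excludes and what~\eqref{eq:theta} restores.

\section{Conclusions}\label{sec:conclusions}

The block-diagonal CS-SMPC program is not recursively feasible in general, and its average cost can diverge. Once the gain space contains the successor gain, which costs at most one scalar variable, a shift and a conditional expectation prove recursive feasibility and the original bound on the average predicted cost. With unrestricted re-initialization from measurements, the closed-loop cost is bounded under the assumptions of Proposition~\ref{prop:reset}. We have not proved such a bound when the constraint sets are unbounded.

\end{document}
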